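# On Closed-Form Identification in Structural Models with Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In a recursive nonparametric model, every identifiable causal effect is a rational function of the observed probabilities. Pearl remarked that feedback may force one to solve nonlinear equations. We ask which loops force this and which equations arise, for finite-valued variables and uniquely solvable submodels.

With independent disturbances, the dividing line is the loop of length two. If the graph has none, all causal effects are generically identified by piecewise rational formulas, however many longer loops it has. No instruments or restrictions on functional form are needed. If it has one, an effect can be a root of the general polynomial of any degree, and this can happen even when the data determine the effect uniquely. The number fields generated by effects from rational data are exactly the totally real fields. For models with both feedback and confounding, we give a necessary and sufficient graphical condition for generic identifiability.

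## 1 Introduction

Let two variables with values in $\{1,2,3\}$ respond to one another:

$$X=f_1(Y,U,\epsilon) \tag{1}$$

$$Y=f_2(X,U',\epsilon') \tag{2}$$

The four disturbances are independent. To specify the functions, cut the $3\times3$ table into five tiles,

$$\{1,2\}\times\{1\},\quad \{3\}\times\{1,2\},\quad \{2,3\}\times\{3\},\quad \{1\}\times\{2,3\},\quad \{2\}\times\{2\}.$$

Eq. (1) finds the tile containing $(U,Y)$ and uses $\epsilon$ to draw $X$ uniformly from its first factor. Eq. (2) finds the tile containing $(X,U')$ and draws $Y$ uniformly from its second factor. There is always exactly one solution, and it lies in the tile containing $(U,U')$.

Give each of $U,U'$ the value 2 with probability $1/\sqrt5$, and the values 1 and 3 with equal probabilities. Every tile then has probability $1/5$. The observed distribution is $1/5$ in the central cell and $1/10$ in the others, yet

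$$P(Y=2\mid set(X=2))=1/\sqrt5 .$$

This table has other explanations. They can all be excluded by adding an instrument to each equation, while keeping the observed probabilities rational (Lemma 6). The data then determine an effect that no sums, products and quotients of observed probabilities can express.

Identifiable effects in recursive models never behave this way. The calculus of [Pearl 2011] is complete for those models and produces rational formulas [Shpitser & Pearl 2006, Huang & Valtorta 2006]. In its last section, [Pearl 2011] proposes extending identifiability to nonrecursive models by admitting only stable theories, and warns that nonlinear equations may then have to be solved. This raises the question we study: *which loops require nonlinear equations, and how hard can those equations be?*

For independent disturbances we give a complete generic answer. Loops of length two require equations of every degree (Theorem 4). Longer loops, however entangled, require none (Theorems 2 and 3). To speak of formulas for the longer loops, we must first show that their effects are determined at all. We do this with confounding allowed (Theorem 1).

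The nonparametric identification algorithm of [Forré & Mooij 2019] permits arbitrary ranges and treats each strongly connected component as a unit. It therefore returns no effect in a strongly connected graph. Effects inside loops have been identified under linearity and non-Gaussian noise [Lacerda et al. 2008]. In that setting, [Boushehrian et al. 2026] show that certain loops of length two are the only obstruction when there is no confounding. Our results use finite ranges in place of these parametric assumptions.

## 2 Computing Effects under Feedback

### 2.1 Definitions and Notation

#### 2.1.1 Models and Stable Theories

A *model* consists of a graph $G$ on a finite set $V$, with arrows and confounding arcs, and a finite range $\Omega_i$ of at least two values for each node. Directed cycles are allowed, but self-loops are not. We write $\Omega=\prod_i\Omega_i$, and $pa(S)$ for the set of nodes with an arrow into $S$.

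A nonempty set is *connected* if its nodes are linked by confounding arcs that stay inside it. The *components* of a set are its maximal connected subsets. A model without arcs is *unconfounded*.

Fixing the disturbances turns equation $i$ into a function $F_i$ of the parents of $i$. There are finitely many such functions, and a *theory* $T$ amounts to a joint law for $(F_i)_{i\in V}$. We require $F_A$ and $F_B$ to be independent whenever $A,B$ are disjoint and no arc joins them. This holds if arcs stand for independent latent common causes. All the theories we construct are of that kind, so our results hold under either reading.

**Definition 1** (*stability*) A theory is *stable* if, with probability one, for every $S\subseteq V$ and every assignment to $V\setminus S$, the equations of $S$ have exactly one solution.

This applies the notion of [Pearl & Dechter 1996] to every submodel. Such theories are called simple in [Bongers et al. 2021]. A stable theory determines an observed distribution $P$ and every control query $P(y|\hat x)=P(y\mid set(X=x))$. It is *positive* if $P>0$.

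#### 2.1.2 Generic Identifiability

Let $\nu=\prod_i\nu_i$ be a positive product distribution on $\Omega$. For $0\le t\le1$, form $T_t$ from $T$ by independently keeping each equation with probability $t$, and otherwise replacing it by a constant drawn from $\nu_i$.

If $T$ is positive and stable, so is $T_t$, and it belongs to the same model. Its distribution $P_t$ is polynomial in $t$, with $P_0=\nu$ and $P_1=P$.

**Definition 2** (*generic identifiability*) A query is *generically identifiable* if, for every positive stable $T$, every $\nu$, and all but finitely many $t\in[0,1]$, all stable theories generating $P_t$ give the query the same value. A model is generically identifiable if all its control queries are.

The competing theories are unrestricted. An arrow that is idle in $T$ stays idle in $T_t$, so the definition contains no faithfulness or instrument-relevance assumption.

### 2.2 Kernels

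Following [Tian & Pearl 2002], define the *kernel* of $S$ by

$$Q[S](v)=\Pr\{F_i(v_{pa(i)})=v_i\text{ for all }i\in S\}.$$

By stability, this is the distribution of $S$ when all other variables are held fixed. Also $Q[S]\ge Q[V]=P$.

**Definition 3** (*reachability*) A subset $A\subseteq S$ is *ancestral* in $S$ if no arrow leads from $S\setminus A$ into $A$. It is *separated* in $S$ if no arc joins it to $S\setminus A$. A set is *reachable* if it can be obtained from $V$ by repeatedly passing to ancestral or separated subsets.

We borrow the term from the acyclic theory [Richardson et al. 2023].

**Lemma 1** *In a stable theory:*

- **(K1)** *$Q[S]$ depends only on the coordinates in $S\cup pa(S)$, and $\sum_{v_S}Q[S]=1$.*
- **(K2)** *$Q[A]=\sum_{v_{S\setminus A}}Q[S]$ if $A$ is ancestral in $S$.*
- **(K3)** *$Q[S]=Q[A]\,Q[S\setminus A]$ if $A$ is separated in $S$.*

**Proof.** (K1) follows from the definition and stability. For (K2), the equations of $A$ do not involve $v_{S\setminus A}$, and exactly one value of $v_{S\setminus A}$ satisfies the remaining equations of $S$. (K3) follows from independence. $\square$

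For the product formula in unconfounded cyclic models, see also [Ferradini et al. 2025].

For disjoint $X$ and $Y$, let $D$ be the set of nodes with a directed path to $Y$ avoiding $X$. Paths of length zero are allowed throughout. Since $D$ is ancestral in $V\setminus X$,

$$P(y|\hat x)=\sum_{v_{D\setminus Y}}\ \prod_{C\text{ a component of }D}Q[C]. \tag{3}$$

A *kernel system* is any family of positive functions $K[S]$, indexed by the reachable sets, that satisfies (K1)–(K3). It need not come from a theory.

### 2.3 Splitting a Kernel

In a recursive model, the chain rule recovers the two factors in (K3) from their product. With feedback we use the following substitute.

**Definition 4** (*critical point*) Let $L\subseteq\mathbb R^\Omega$ be an affine subspace, with complexification $L^{\mathbb C}$, and let $w\in\mathbb R^\Omega$ be positive. A *critical point* of $(L,w)$ is a nowhere-zero $k\in L^{\mathbb C}$ such that

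$$\sum_v w(v)\frac{l(v)}{k(v)}=\sum_v w(v)\qquad\text{for all }l\in L. \tag{4}$$

The next lemma is known from the theory of hyperplane arrangements [Varchenko 1995]. We include a proof.

**Lemma 2** *All critical points are real. For fixed $L$, they are the values of finitely many analytic functions of $w$, called branches, each defined for all $w>0$. Each branch has a constant sign pattern, and different branches have different patterns.*

**Proof.** Eq. (4) extends to $l\in L^{\mathbb C}$. Take $l=\bar k$. A weighted average of the unit complex numbers $\bar k(v)/k(v)$ then equals 1, so each equals 1 and $k$ is real.

Fix a strict sign pattern that occurs in $L$, and let $B$ be the convex set of points having it. The critical points in $B$ are the stationary points of the strictly concave function $\sum_v w(v)\log|k(v)|$.

If $B$ is unbounded, each of its points starts a ray along which no $|k(v)|$ decreases and some increase. There is then no stationary point. If $B$ is bounded, the function tends to $-\infty$ at the relative boundary, so there is exactly one. The Hessian is negative definite, and the implicit function theorem makes this point analytic in $w$. $\square$

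**Lemma 3** *There is a finite list of analytic maps $\Phi$, each assigning a family of positive functions to every $P>0$, such that the kernel system of every positive stable theory equals $\Phi(P)$ for some $\Phi$ on the list.*

**Proof.** Let $A$ be separated in $S$. For each value $\varphi$ of $F_A$ having positive probability, let $1_\varphi(v)$ indicate that $v$ satisfies the equations $\varphi$. Let $L$ be the affine hull of these vectors. It contains their mean $Q[A]$.

Conditioning on $F_A=\varphi$ does not change the law of $F_{S\setminus A}$. Stability therefore gives

$$\sum_{v_S}1_\varphi\,Q[S\setminus A]=1=\sum_{v_S}Q[S].$$

Sum over the other coordinates and use (K3). The result says that $Q[A]$ is the positive critical point of $(L,Q[S])$.

Now fix a derivation of each reachable set from $V$. Each step is either a summation or the positive branch of a space spanned by 0–1 vectors. There are finitely many such spaces. $\square$

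## 3 A Graphical Test of Generic Identifiability

**Definition 5** (*reciprocal pair*) Two disjoint, reachable, connected sets form a *reciprocal pair* if every node of each set has a directed path, inside that set, to a parent of the other set.

**Theorem 1** *For any choice of ranges:*

*(a) If $G$ has no reciprocal pair, every reachable kernel is generically identifiable. So is every query for which the components in Eq. (3) are reachable.*

*(b) If $G$ has a reciprocal pair, some reachable kernel is not generically identifiable.*

**Corollary 1** *A model is generically identifiable if and only if*

1. *no arrow joins two nodes in the same component of $V$, and*
2. *there are no connected sets $S,S'$ with $S\subseteq pa(S')$ and $S'\subseteq pa(S)$.*

Three observations help in reading these conditions.

1. An acyclic graph has no reciprocal pair. In an unconfounded graph, the reciprocal pairs are the loops of length two.

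2. Take the mediating-variable model $X\to Z\to Y$ with the arc $X\leftrightarrow Y$, and add the feedback path $Y\to W\to X$. The graph is strongly connected, confounded, and without instruments, yet the model is generically identifiable. Adding the arc $Z\leftrightarrow W$ makes $\{X,Y\}$ and $\{Z,W\}$ reciprocal.

3. Corollary 1 can be tested in polynomial time. Given nodes $i,j$, start with their components $S,S'$. Repeatedly replace $S$ by the component of $i$ in $S\cap pa(S')$, and treat $S'$ likewise. Condition 2 fails for sets containing $i$ and $j$ exactly when neither node is ever lost.

Both halves of the proof use one notion. A connected set $S$ *carries* a set $I$ if $I\subseteq S\cup pa(S)$ and every node of $S$ has a directed path inside $S$ to $I\cap S$.

Two disjoint reachable carriers of the same set are reciprocal. Conversely, both members of a reciprocal pair carry

$$I=(S\cap pa(S'))\cup(S'\cap pa(S)).$$

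### 3.1 Identifying Models

We prove uniqueness for weak dependence and then extend it by analytic continuation. Linearization at independence was used to compute dimensions of acyclic latent models in [Evans 2018], and of linear cyclic models in [Améndola et al. 2020]. Here we must also exclude competing kernels that are far from independence.

**Lemma 4** *If $G$ has no reciprocal pair, then $\nu$ has a neighborhood in which $K[V]$ determines the kernel system.*

**Proof.** Write $k[S]=K[S]/\nu_S$, and let $E_A$ average the coordinates in $A$ under $\nu$. Then $E_Sk[S]=1$, and (K2) reads $k[A]=E_{S\setminus A}k[S]$.

*Step 1: along any sequence of systems with $k[V]\to1$, every $k[S]\to1$.* Convergence clearly passes to ancestral subsets. Suppose $k[S]\to1$ and $k[S]=gg'$ is a factorization given by (K3). Both factors have mean 1, so

$$E_V\big(\sqrt g-\sqrt{g'}\big)^2=2-2E_V\sqrt{k[S]}\longrightarrow0 .$$

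Together with $gg'\to1$, this gives $g,g'\to1$.

*Step 2: linearization.* If the lemma fails, there is a sequence of pairs of distinct systems with $k[V]=k'[V]\to1$. Divide $k-k'$ by its maximum norm and pass to a convergent subsequence.

The limit $h$ is nonzero, and $h[V]=h[\emptyset]=0$. Each $h[S]$ depends only on $S\cup pa(S)$. By Step 1,

$$h[A]=E_{S\setminus A}h[S]\quad(A\text{ ancestral}),\qquad h[S]=h[A]+h[S\setminus A]\quad(A\text{ separated}). \tag{5}$$

*Step 3: every interaction has a carrier.* For $I\subseteq V$, put

$$h^I[S]=\prod_{i\in I}(1-E_i)\prod_{i\notin I}E_i\ h[S],$$

so that $h[S]=\sum_Ih^I[S]$. Suppose $h^I[S]\neq0$, and choose a minimal reachable $S_0\subseteq S$ with $h^I[S_0]\ne0$.

The set $S_0$ is nonempty, and it is connected by the second identity in (5). We have $I\subseteq S_0\cup pa(S_0)$, because $1-E_i$ annihilates functions that do not depend on $v_i$.

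Let $A$ consist of the nodes with a directed path inside $S_0$ to $I\cap S_0$. Then $A$ is ancestral in $S_0$, and $S_0\setminus A$ misses $I$. The first identity in (5) gives $h^I[A]=h^I[S_0]$, so $A=S_0$ by minimality. Thus $S_0$ carries $I$.

*Step 4: contradiction.* Suppose $h[S]=0$. Then $h[A]=0$ for every ancestral $A$. If $A$ is separated and $h^I[A]\ne0$, then $h^I[S\setminus A]\ne0$ too. Step 3 supplies reachable carriers of $I$ inside both $A$ and $S\setminus A$, and these would be reciprocal. Hence $h[A]=0$ in this case as well. Starting from $h[V]=0$, we obtain $h=0$, a contradiction. $\square$

**Proof of Theorem 1(a).** Fix $T$ and $\nu$. The kernel system $Q_t$ of $T_t$ is polynomial in $t$. For each $\Phi$ of Lemma 3, $\Phi(P_t)$ is analytic on an open interval containing $[0,1]$.

The assertion that $\Phi(P_t)$ is a kernel system with $K[V]=P_t$ is a finite set of analytic equations in $t$. It therefore holds for finitely many $t\in[0,1]$, or for all of them. In the first case, discard those values. In the second, Lemma 4 gives $\Phi(P_t)=Q_t$ for small $t$, and analyticity gives the same equality on $[0,1]$.

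Finitely many values have been discarded in all. At any other $t$, a stable theory generating $P_t$ has kernel system $\Phi(P_t)$ for some $\Phi$ of the second kind. That system is $Q_t$. $\square$

### 3.2 Nonidentifying Models

We adapt the parity construction of [Shpitser & Pearl 2006]. Choose surjections $\chi_i:\Omega_i\to\{\pm1\}$, and positive laws $\nu_i$ under which the signs are fair. Put $\chi_I=\prod_{i\in I}\chi_i$.

**Lemma 5** *If $S$ carries $I$, there is a stable theory $T^S$ such that $T^S_t$ has kernels*

$$Q[A]=\begin{cases}\nu_A\,(1+t^{|S|}\chi_I)&\text{if }S\subseteq A,\\ \nu_A&\text{otherwise.}\end{cases}$$

**Proof.** For each node of $S\setminus I$, select the first arrow of a shortest path inside $S$ to $I\cap S$. For each node of $I\setminus S$, select one arrow into $S$. The selected arrows are acyclic.

Put independent fair signs on the arcs of a spanning tree of $S$, and let $\xi_i$ be the product of the signs meeting $i$. The vector $\xi$ is uniform subject to $\prod_{i\in S}\xi_i=1$. For $i\in S$, draw $X_i$ from $\nu_i$ conditional on

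$$\chi_i(X_i)=\xi_i\prod_{j\to i\text{ selected}}\chi_j(X_j). \tag{6}$$

Draw the other variables independently from their $\nu_i$. This theory is recursive, hence stable.

Replacing equation $i$ by a draw from $\nu_i$ has the same effect on kernels as replacing $\xi_i$ by a fresh fair sign. In $T^S_t$, we may therefore take $\xi$ to have law $2^{-|S|}(1+t^{|S|}\prod_i\xi_i)$, whose proper margins are uniform. Multiplying Eq. (6) over $S$ gives $\prod_i\xi_i=\chi_I$, and the formula follows. $\square$

Suppose distinct sets $S,S'$ carry $I$, named so that $S\not\subseteq S'$. For $0<t\le1/2$, choose $s$ with $s^{|S'|}=t^{|S|}$. Then $T^S_t$ and $T^{S'}_s$ have the same distribution and different kernels $Q[S']$. Since $(T^S_{1/2})_t=T^S_{t/2}$, Definition 2 fails at the positive theory $T^S_{1/2}$. Applied to a reciprocal pair, this proves **Theorem 1(b)**.

**Proof of Corollary 1.** Suppose an arrow $i\to j$ violates condition 1. Let $S$ be the node set of a simple path of arcs from $i$ to $j$. Both $S$ and $S\setminus\{i\}$ carry $S\setminus\{i\}$, so the model is not generically identifiable.

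If condition 1 holds, every subset of a component is ancestral in it. All connected sets are then reachable, and the reciprocal pairs are exactly the pairs in condition 2. Theorem 1 completes the proof. $\square$

## 4 The Form of the Estimand

In this section the model is unconfounded. Write $q_i=Q[\{i\}]$. Then $P=\prod_iq_i$, and by Eq. (3) every control query is an integer polynomial in the entries of the $q_i$.

### 4.1 Loops with Rational Formulas

A function of $P$ is *piecewise rational* if it is given by finitely many rational functions with integer coefficients, each used on a set described by polynomial equations and inequalities.

We use a standard consequence of quantifier elimination [Marker 2002, Section 3.2]. Take a system of polynomial equations over $\mathbb Q$ with parameters $P$. On the set of $P$ for which it has exactly one *complex* solution, that solution is piecewise rational in $P$. Uniqueness among positive solutions would not suffice, as the opening example shows.

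**Theorem 2** *Suppose $G$ has no loop of length two. There is a piecewise rational map $\rho$, depending only on the model, such that for every positive stable $T$, every $\nu$, and all but finitely many $t$, the kernels $(q_i)$ of $T_t$ equal $\rho(P_t)$.*

**Proof.** Let $L_i$ be the affine hull of the vectors $1_\varphi$, where $\varphi$ runs over the values of $F_i$ having positive probability in $T_{1/2}$. This space contains the $i$th kernel of every $T_t$. For all $S$ and all $k_i\in L_i^{\mathbb C}$,

$$\sum_{v_S}\prod_{i\in S}k_i=1. \tag{7}$$

Indeed, independence and stability give this identity for the spanning vectors, and it is affine in each $k_i$.

We claim that, for all but finitely many $t$, the system

$$k_i\in L_i^{\mathbb C},\qquad \prod_ik_i=P_t \tag{8}$$

has exactly one solution. By Eq. (7), each $k_i$ in a solution is a critical point of $(L_i,P_t)$. So every solution arises by choosing one branch of Lemma 2 for each $i$. For each of the finitely many choices, the product equation holds at finitely many $t$ or on all of $[0,1]$.

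Take a choice of the latter kind and evaluate it at $t=0$, where $\prod_ik_i=\nu$. Fix a node $s$. Let $C$ be its set of children, and put $R=V\setminus(C\cup\{s\})$. Since there is no loop of length two, $k_s$ does not depend on $v_C$. Hence Eq. (7) gives

$$k_s=\sum_{v_C}k_s\prod_{c\in C}k_c=\nu_s\sum_{v_C}\frac{\nu_C\,\nu_R}{\prod_{r\in R}k_r}.$$

The last sum does not depend on $v_s$, because $R$ contains no child of $s$. Summing over $v_s$ shows that it equals 1. Thus $k_s=\nu_s>0$ for every $s$, and every chosen branch is the positive one. The true kernels of $T_t$ are positive and solve (8), so they are the values of these branches. This proves the claim.

Only finitely many tuples $(L_i)$ can occur. For each, take the set of $P$ for which (8), with $P$ in place of $P_t$, has a unique complex solution and that solution is the kernel tuple of a stable theory. Theories range over a product of finite-dimensional simplices, and stability is a condition on supports. By the Tarski–Seidenberg theorem, this set is therefore described by polynomial equations and inequalities.

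Order the tuples, and define $\rho(P)$ by the first whose set contains $P$. The map $\rho$ is piecewise rational. By the claim, it is defined at $P_t$ for all but finitely many $t$. By Theorem 1(a), it gives the true kernels with finitely many further exceptions. $\square$

For a large class of graphs there are no exceptional distributions.

**Theorem 3** *Suppose $G$ has no loop of length two, and no arrow joins two parents of a common child. Then every control query is the same piecewise rational function of $P$ in all positive stable theories.*

**Proof.** Let $k_i$ be complex functions of $(v_i,v_{pa(i)})$ with $\sum_{v_i}k_i=1$ and $\prod_ik_i=P$. It suffices to show that $k_i=q_i$. Put

$$s_i=\sum_{v_i}|k_i|\ge1,\qquad \kappa_i=|k_i|/s_i,\qquad h_i=\log(|k_i|/q_i).$$

Then $\sum_ih_i=0$. We average this identity against locally consistent marginals, a device familiar from belief propagation [Wainwright & Jordan 2008].

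Brouwer's theorem gives distributions $\pi_i$, necessarily positive, with

$$\pi_i=\sum_{v_{pa(i)}}\kappa_i\prod_{j\in pa(i)}\pi_j .$$

Let $\pi=\prod_i\pi_i$ and $\delta_i=\kappa_i/\pi_i-1$. Under $\pi$, the function $\delta_i$ averages to zero over $v_i$, and also over $v_{pa(i)}$.

For $i\ne j$ we have $E_\pi[\delta_ih_j]=0$. If $i\notin pa(j)$, average over $v_i$. If $i\in pa(j)$, the hypotheses ensure that $h_j$ involves no parent of $i$, so average over $v_{pa(i)}$. Consequently,

$$0=E_\pi\Big[\Big(1+\sum_i\delta_i\Big)\sum_jh_j\Big]=\sum_jE_\pi\Big[\log s_j+\sum_{v_j}\kappa_j\log\frac{\kappa_j}{q_j}\Big].$$

Both terms in the last bracket are nonnegative, the second being a relative entropy. Hence $s_j=1$ and $|k_j|=q_j$. Finally, $\sum_{v_j}k_j=\sum_{v_j}|k_j|$ forces $k_j=|k_j|$. $\square$

In particular, any unconfounded feedback graph becomes identifying when an observed finite-valued mediator is placed on every arrow.

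For the loop $X\to Z\to Y\to X$, the formula can be written out. Fix a value 0 of each variable. Then $\lambda(x)=P(x\mid set(Y=0))$ is the unique probability vector satisfying the linear equations

$$\lambda(x)=\sum_{z,y,x'}\frac{P(x,z,0)\,P(0,z,y)\,P(x',0,y)\,P(0,0,0)}{P(0,z,0)\,P(0,0,y)\,P(x',0,0)}\ \lambda(x').$$

To check this, substitute $P=q_Z(z|x)\,q_Y(y|z)\,q_X(x|y)$. The coefficient of $\lambda(x')$ becomes $q_X(x|0)M(x,x')/q_X(x'|0)$, where $M$ is the positive stochastic matrix of one trip around the loop.

### 4.2 Loops that Require Nonlinear Equations

An algebraic number is *totally real* if all its conjugates are real. A number field is totally real if all its elements are.

**Theorem 4**

*(a) In every positive stable theory with rational $P$, all control queries have totally real algebraic values.*

*Suppose now that $G$ contains $X\rightleftarrows Y$, and let $d\ge2$. Give $X$ and $Y$ ranges of sizes $d^2+1$ and $2d$. There is a query $P(Y\in J|\hat x)$ with the following properties.*

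*(b) Every totally real field $\mathbb F\subset\mathbb R$ of degree $d$ is generated by its value in some positive stable theory with rational $P$.*

*(c) There is a positive stable $T$ such that, for uniform $\nu$ and every rational $t\in(0,1]$, its value in $T_t$ has degree $d$ and Galois group $S_d$ over a field containing all entries of $P_t$.*

*(d) In the graph $Z\to X\rightleftarrows Y\leftarrow Z'$, with suitable ranges for $Z,Z'$, the theories in (b) and (c) can be chosen so that the observed distribution determines every control query.*

Thus an effect can be uniquely determined and have no expression in radicals. On the other hand, rational data can never conceal an effect equal to $2^{-1/3}$.

The closest earlier result is in [Abrams & Kenyon 2017]. They prove total reality for electrical networks with rational energies, and realize every totally real field using networks with many boundary vertices. The tiling in Section 1 is their five-rectangle example. We adapt their approach by turning tilings into structural equations, and by wrapping the construction around a circle so that no boundary values have to be imposed.

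#### 4.2.1 Theories from Tilings

Partition $\Omega_X\times\Omega_Y$ into tiles $I_e\times J_e$. Let $U\in\Omega_X$ and $U'\in\Omega_Y$ be independent with full support, and put

$$a_e=\Pr(U\in I_e),\qquad b_e=\Pr(U'\in J_e).$$

Let $Z=(Z_e)$ and $Z'=(Z'_e)$ be independent and uniform on $\prod_eI_e$ and $\prod_eJ_e$.

Choose $\lambda_e,\mu_e\in[0,1)$. Using private noise, let $x_e$ equal $Z_e$ with probability $\lambda_e$, and otherwise be uniform on $I_e$. Define $y_e\in J_e$ in the same way from $Z'_e$ and $\mu_e$. The equations are

$$X=x_e\ \text{ for the tile containing }(U,Y),\qquad Y=y_e\ \text{ for the tile containing }(X,U').$$

When all $\lambda_e,\mu_e$ vanish, the instruments can be omitted.

**Lemma 6** *This theory is stable and positive. On tile $e$ its kernels are*

$$q_X=a_e\Big(\lambda_e1_{\{x=z_e\}}+\frac{1-\lambda_e}{|I_e|}\Big),\qquad q_Y=b_e\Big(\mu_e1_{\{y=z'_e\}}+\frac{1-\mu_e}{|J_e|}\Big). \tag{9}$$

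*If all $\lambda_e,\mu_e$ are positive, every stable theory of $Z\to X\rightleftarrows Y\leftarrow Z'$ with the same distribution has the same kernels.*

**Proof.** If $(x,y)$ is a solution, the tiles containing $(U,y)$ and $(x,U')$ both contain $(x,y)$. They are therefore one tile $e$, which contains $(U,U')$, and $(x,y)=(x_e,y_e)$. Conversely, this pair is a solution. Submodels that fix $X$ or $Y$ are recursive. This proves stability. Eq. (9), and with it positivity, follows from the construction.

Let $q'_X,q'_Y$ be competing kernels. The kernels of $Z,Z'$ are their observed margins, so $q'_Xq'_Y=q_Xq_Y$. The positive function

$$g=q'_X/q_X=q_Y/q'_Y$$

depends on neither $z'$ nor $z$.

For $y\in J_e$, change only $z_e$ in the identity $\sum_xq_Xg=1$. Since $\lambda_e>0$, this shows that $g(\cdot,y)$ is constant on $I_e$. The identity $\sum_yq_Y/g=1$ gives constancy in the other direction. So $g$ has one value $g_e$ on each tile.

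Now $\sum_{e:\,y\in J_e}a_eg_e=1$ for every $y$. Averaging with the law of $U'$ gives $\sum_ea_eb_eg_e=1$. Symmetrically, $\sum_ea_eb_e/g_e=1$. Since $\sum_ea_eb_e=1$,

$$\sum_ea_eb_e\,\frac{(g_e-1)^2}{g_e}=0 .$$

Every $g_e$ is therefore 1. $\square$

#### 4.2.2 A Tiling for Each Degree

Take the circle $\mathbb R/d\mathbb Z$ and a number $0<\theta<1$. The values of $Y$ label the $2d$ cells $[k,k+\theta)$ and $[k+\theta,k+1)$, for $k\in\mathbb Z/d\mathbb Z$.

The values of $X$ label partitions of the circle. The value $*$ labels the partition into the unit intervals $[k,k+1)$. For $1\le j\le d$, the value $(k,j)$ labels the partition into

$$[k,k+\theta),\qquad[k+\theta,k+j),\qquad\text{and the remaining }d-j\text{ unit intervals}.$$

Each interval $e$ occurring here defines a tile: $J_e$ is its set of cells, and $I_e$ is the set of partitions that use it. These tiles partition $\Omega_X\times\Omega_Y$. As sets of labels, they do not depend on $\theta$.

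Let $U'$ be the cell of a uniform point on the circle. Put $\Pr(U=(k,j))=p_j>0$, where $d\sum_jp_j<1$, and give the remaining mass to $*$. Define

$$m_0=\theta\sum_{j=1}^dp_j,\qquad m_j=(j-\theta)p_j\quad(1\le j\le d). \tag{10}$$

The tiles have the following weights.

| Interval $e$ | $a_e$ | $b_e$ | $a_eb_e$ |
|---|---|---|---|
| $[k,k+\theta)$ | $\sum_jp_j$ | $\theta/d$ | $m_0/d$ |
| $[k+\theta,k+j)$ | $p_j$ | $(j-\theta)/d$ | $m_j/d$ |
| $[k,k+1)$ | $1-\sum_jjp_j$ | $1/d$ | $(1-\sum_{j=0}^dm_j)/d$ |

By Eq. (9), all observed probabilities lie in $\mathbb Q(m,\lambda,\mu)$. Take $x=(0,1)$, and let $J$ consist of the cell $[0,\theta)$. Eqs. (9) and (10) give

$$P(Y\in J|\hat x)=\frac\theta d,\qquad\text{where}\qquad\sum_{j=0}^d\frac{m_j}{\theta-j}=0. \tag{11}$$

**Proof of Theorem 4.** (a) As in Lemma 3, each $q_i$ is a critical point of $(L,P)$ for a space $L$ spanned by rational vectors. Any field automorphism of $\mathbb C$ sends it to another critical point, which is real by Lemma 2. Hence every automorphic image of a control query is real. A transcendental number has nonreal images, and every conjugate of an algebraic number is an image. This proves (a).

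For (b) and (c) in a general graph, set $\lambda=\mu=0$ and make all other variables independent and uniform.

(b) The $d$ real embeddings map $\mathbb F$ onto a dense subset of $\mathbb R^d$. Choose $\theta\in\mathbb F\cap(0,1)$ with one conjugate in each of $(0,1),\dots,(d-1,d)$. It generates $\mathbb F$. Its monic minimal polynomial $f$ satisfies

$$\frac{f(\zeta)}{\prod_{j=0}^d(\zeta-j)}=\sum_{j=0}^d\frac{r_j}{\zeta-j},\qquad r_j=\frac{f(j)}{\prod_{k\ne j}(j-k)}.$$

Each $r_j$ is a positive rational, because its numerator and denominator both have sign $(-1)^{d-j}$.

Set $p_j=\varepsilon r_j/(j-\theta)$ for a small rational $\varepsilon>0$. Then $m_j=\varepsilon r_j$ for $j\ge1$, and $f(\theta)=0$ gives $m_0=\varepsilon r_0$. Thus $P$ is rational, while the query equals $\theta/d$.

(c) Choose $\theta,p_1,\dots,p_d$ algebraically independent over $\mathbb Q$. By Eq. (11), $\theta$ is a root of

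$$\sum_{j=0}^dm_j\prod_{k\ne j}(\zeta-k). \tag{12}$$

So $\theta$, and then each $p_j$, is algebraic over $\mathbb Q(m)$. Comparing transcendence degrees shows that $m_0,\dots,m_d$ are algebraically independent.

The products in (12) form a rational basis for the polynomials of degree at most $d$. Hence (12) is the general polynomial of degree $d$, and its Galois group over $\mathbb Q(m)$ is $S_d$.

For uniform $\nu$, the kernels of $T_t$ again have the form (9), with

$$\theta^{(t)}=t\theta+\frac{1-t}2,\qquad p_j^{(t)}=tp_j+\frac{1-t}{d^2+1},\qquad \lambda_e^{(t)}=\frac{ta_e\lambda_e}{a_e^{(t)}},\qquad \mu_e^{(t)}=\frac{tb_e\mu_e}{b_e^{(t)}}.$$

Here $a_e^{(t)},b_e^{(t)}$ are read from the table using $\theta^{(t)},p^{(t)}$. For rational $t>0$, this change of parameters is rational and has a rational inverse. It preserves algebraic independence, so the same argument applies to $T_t$.

(d) In (b), take $\lambda_e=\mu_e=1/2$. In (c), choose all of $\theta,p,\lambda,\mu$ algebraically independent and work over $\mathbb Q(m,\lambda,\mu)$. Adjoining independent indeterminates does not change the Galois group. Lemma 6 gives uniqueness in both cases. $\square$

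Theorems 1, 2 and 4(c), with $d=5$, now answer the question of the introduction.

**Corollary 2** *For an unconfounded graph, the following are equivalent.*

1. *It has no loop of length two.*
2. *For every choice of ranges, the model is generically identifiable.*
3. *For every choice of ranges, every positive stable $T$, every $\nu$, and all but finitely many $t$, the control queries of $T_t$ lie in the field generated by the entries of $P_t$.*
4. *The same holds with "lie in" weakened to "are expressible in radicals over."*

## 5 Extensions and Limitations

We have read stability as unique solvability. If one also demands that iterating the equations converge, Theorems 1–3 remain valid: their positive parts cover a larger class, and the counterexamples of Section 3.2 are recursive. We do not claim that iteration converges in the tiling theories.

Finite ranges matter. For continuous variables, Jacobians enter (K3). Already in a linear Gaussian loop of length three, the covariance matrix generically leaves two solutions [Drton et al. 2011], in contrast with Theorem 3.

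Theorems 1 and 2 allow exceptional distributions, which we have removed only for the graphs of Theorem 3. Corollary 1 classifies whole models. It does not say which individual queries survive in a model that fails the test. Finally, Theorem 2 gives no useful bound on the size of its formulas, and its proof uses independent disturbances. We do not know whether a confounded model can pass the test of Corollary 1 and still require a nonlinear equation.
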